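# Differential Privacy for Collaborative Filtering with Unlimited Accounts: The Optimal Error of a Similarity Measure

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sybil attacker queries a recommender system from many accounts, but the guarantee of the user-based algorithm of Zhu and Sun covers one list. We ask how accurately a private system can serve every account, and how the answer depends on the similarity measure. For any bounded similarity on a finite set of Q account profiles, we define a margin by a zero-sum game. An algorithm guided by this margin gives each profile an accurate list with probability 0.95 and protects whole user records. Its error is optimal within a factor O(ln² Q), provided that some user type has similarity at least a positive constant with every profile, the catalogue is polynomially large, and δ is polynomially small or zero. We then evaluate the margin for all zero-one similarities that have such a type, and for the Pearson similarity. With n users, a fixed number w of profile items, a fine rating scale and inverse-polynomial δ, the optimal error is $\tilde\Theta(n^{(w-1)/(w+3)})$ for Pearson weights and $\tilde\Theta(n^{w/(w+2)})$ for a hard neighbourhood rule.

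**Keywords:** Recommendation, Collaborative Filtering, Sybil Attack, Differential Privacy, Private Selection

## 1. INTRODUCTION

A user-based recommender scores an item by adding up its ratings, each weighted by the similarity between the rater and the account being served. An attacker who knows part of a victim's history can open accounts that imitate it and study their recommendations [2].

Zhu and Sun [1] respond with DP-UR, which selects a list by the exponential mechanism. They also ask which similarity measures suit differential privacy, and compare candidates by their sensitivity. However, their analysis concerns a single list. If the attacker tries Q profiles, composition multiplies the selection error by about $\sqrt Q$. Sensitivity does not tell us whether this loss is necessary.

In this paper, we study recommenders whose answers to all profiles together are private. The relevant property of a similarity is its *margin* $m(D)$. This is the largest advantage, per user, with which one population can give D profiles D different favourite items. Let $\Phi(K)$ be the usual error of K private selections, defined in (1). For n users and lists of length k, put

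$$\tau^*=\max_{D\ge1}\ \min\{\,n\,m(D),\ \Phi(kD)\,\}.$$

We prove that the optimal error, for failure probability 1/20 at each profile, satisfies

$$\Omega(\sigma^2\tau^*)\ \le\ \mathrm{OPT}\ \le\ O(\tau^*\ln^2(2Q)).$$

The upper bound holds for every similarity with values in $[-1,1]$. The lower bound assumes a user type whose similarity with every profile is at least $\sigma>0$, a catalogue of at least $(8(k+\tau^*))^4$ items, and $\delta\le(100n)^{-2}$.

The two bounds come from the two players of one game. If the margin is large, a population can direct D accounts to separate parts of the catalogue, and each part leaks separately. If it is small, profiles can borrow each other's lists by a rule that does not depend on the data.

Section 2 collects the tools. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 evaluates the margin of particular similarities, and Section 6 concludes.

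### 1.1 Related Work

McSherry and Mironov [3] publish noisy statistics of the whole catalogue, so any number of accounts can be served. Perturbing all items, or applying private multiplicative weights [4], has worst-case error polynomial in the catalogue size. Our bound is logarithmic in it.

Nikolov, Talwar and Zhang [5] and Edmonds, Nikolov and Ullman [6] characterize the error of a given workload of linear queries. Their task is to estimate every answer, whereas ours is to name a nearly best item for each query. Farias et al. [7] select privately under several objectives, but return one candidate.

Steinke and Ullman [8] prove the tight lower bound for one top-k selection. Our Lemma 3 adapts their beta prior, together with the row repetition of [9].

The closest work is that of Jain, Raskhodnikova, Sivakumar and Smith [10]. They show that selecting the leader after every prefix of a stream of n records costs $\tilde\Theta(n^{1/3})$ for a large catalogue. Prefixes form one particular zero-one similarity. We take from them the idea of using public records to expose one block of items at a time.

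Our algorithm uses the query boosting of Dwork, Rothblum and Vadhan [11], with a leave-one-out analysis in the spirit of Haussler, Littlestone and Warmuth [12]. Lemma 4 adapts the polytope approximation argument of Dudley [13] and of Bronshtein and Ivanov [14]. To our knowledge, the margin, the borrowing rule and the resulting characterization are new.

## 2. PRELIMINARIES

There are n users and $d\ge3$ candidate items. User u has a *type* $v_u$ in a finite set V, and ratings $M_{ui}\in\{0,\dots,R\}$, where 0 means unrated. The type is the information from which similarity is computed. We write M for the whole database.

Throughout, $0<\epsilon\le1$, $0\le\delta\le1/e$ and $1\le k\le d$. Constants are absolute unless stated otherwise.

### 2.1 Differential Privacy

**Definition 1 (Differential Privacy).** Two databases are neighbours if they differ in one user's record, including the type. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-private if, for all neighbours and all events O,
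$$\Pr[\mathcal A(M)\in O]\le e^\epsilon\Pr[\mathcal A(M')\in O]+\delta.$$

The formal definition in [1] also bounds the norm of the change. Our upper bounds apply to that relation too. Our lower bounds concern whole records.

An $(\epsilon,\delta)$-private mechanism is $(g\epsilon,ge^{g\epsilon}\delta)$-private for changes of g records [15]. Define

$$\Phi(K)=\frac{\ln d}{\epsilon}\sqrt{K\min\{K,\ln(1/\delta)\}},\tag{1}$$

with $\ln(1/0)=\infty$. For $a,K\ge1$ we have $\Phi(aK)\le a\Phi(K)$ and $\Phi(K)\ge\sqrt K\ln d$.

**Theorem 1 (Composition) [11, 15].** *Let $\epsilon_0=\epsilon/\min\{K,\sqrt{8K\ln(1/\delta)}\}$. Any K adaptively chosen $(\epsilon_0,0)$-private steps are together $(\epsilon,\delta)$-private.*

Note that $1/\epsilon_0\le3\Phi(K)/\ln d$.

### 2.2 Exponential Mechanism

**Theorem 2 (Exponential Mechanism) [16].** *Let f be a function on a finite set Y whose values change by at most $\Delta$ between neighbours. Drawing y with probability proportional to $e^{f(y)}$ is $(2\Delta,0)$-private, and $\mathbb E[\max f-f(y)]\le\ln|Y|$.*

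## 3. PROTECTION FOR USER-BASED RECOMMENDER SYSTEMS WITH UNLIMITED ACCOUNTS

### 3.1 The Recommender System and the Attack

Let X be the set of profiles that an account may present, let $Q=|X|$, and let $S:X\times V\to[-1,1]$ be a public similarity. As in equation (17) of [1], the score of item i is

$$q(x,i)=\frac1R\sum_{u}S(x,v_u)M_{ui}.$$

For a list L of k distinct items, $q(x,L)$ is their average score, and
$$\mathrm{err}(x,L)=\max_{L'}q(x,L')-q(x,L).$$
Scores have sensitivity at most 2. Errors have sensitivity at most 4 and lie in $[0,2n]$.

The attacker may present every profile. A *recommender* therefore outputs a list $L(x)$ for each $x\in X$, and this entire output must be private.

**Definition 2 (Accuracy).** A recommender is $(\tau,\theta)$-accurate if $\Pr[\mathrm{err}(x,L(x))>\tau]\le\theta$ for every database and every x. OPT is the infimum of $\tau$ over $(\epsilon,\delta)$-private, $(\tau,1/20)$-accurate recommenders.

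### 3.2 Margin and Borrowing

**Definition 3 (Margin).** Let $W=(x_1,\dots,x_D)$ be a tuple of profiles, with $D\ge2$. A *population* is a distribution on pairs $(v,c)\in V\times\{0,1\}^D$, where c holds ratings of D items. Set

$$m(W)=\max_{\text{populations}}\ \min_{s\ne t}\ \mathbb E\,[\,S(x_s,v)(c_s-c_t)\,].$$

Let $m(D)$ be the maximum of $m(W)$ over D-tuples, and let $m(1)=1$.

Allowing $c\in[0,1]^D$ gives the same value. Adding the constraints for $(s,t)$ and $(t,s)$ shows that an optimal population satisfies

$$2m(W)\le\mathbb E\,|S(x_s,v)-S(x_t,v)|\qquad(s\ne t).\tag{2}$$

Thus $0\le m(D)\le1$, and $m(D)=0$ for $D>Q$. Deleting a profile cannot lower the margin, so $m(D)$ is nonincreasing.

**Lemma 1 (Borrowing).** *Let $D\ge2$. For any profiles $x_1,\dots,x_N$ there is a nonnegative $N\times N$ matrix $\Lambda$, independent of the database, with the following properties.*

1. *Its diagonal is zero, its row sums are at most 1, and fewer than D row sums are below 1.*
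2. *For every database and all lists $L_1,\dots,L_N$,*
$$\sum_{s,t}\Lambda_{st}\,\mathrm{err}(x_s,L_t)\le N\,n\,m(D)+\sum_s\mathrm{err}(x_s,L_s).$$

*Proof.* Take any D of the indices. The minimax theorem gives a distribution $\lambda$ on their ordered pairs of distinct elements such that
$$\sum_{s,t}\lambda_{st}S(x_s,v)(c_s-c_t)\le m(D)$$
for all v and all $c\in[0,1]^D$. For each user, let $c_s$ be the user's average rating on $L_s$, divided by R. Summing over users gives

$$\sum_{s,t}\lambda_{st}\,[q(x_s,L_s)-q(x_s,L_t)]\le n\,m(D).\tag{3}$$

Start with $\Lambda=0$. While at least D rows have sum below 1, choose D of them. Add the largest multiple of their $\lambda$ that keeps all row sums at most 1. Each step fills a row, so the process stops, and property 1 holds.

The multiples add up to at most N. Property 2 now follows from (3) and the identity
$$\mathrm{err}(x_s,L_t)=\mathrm{err}(x_s,L_s)+q(x_s,L_s)-q(x_s,L_t).\qquad\square$$

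We fix one such matrix for each tuple. It can be found by solving at most N zero-sum games.

### 3.3 Differentially Private Landmark Recommendation

Suppose that B profiles, called *landmarks*, have been published with a list for each. They define a randomized rule h. To compute $h(x)$:

- Insert x at a uniformly random position s among the landmarks.
- Take the matrix $\Lambda$ of the resulting $(B+1)$-tuple.
- Return the list at position t with probability $\Lambda_{st}$. With the remaining probability, return the first published list.

Our algorithm, DP-LR, repeatedly draws landmarks from the profiles that have been served badly so far.

> **Algorithm 1** DP-LR$(M,D,\theta)$, for $D\ge2$ and $0<\theta<1$
>
> 1. Set $T=\lceil3\ln(2Q)/\theta\rceil$, $B=\lceil6D/\theta\rceil$ and $K=(k+1)TB$. Take $\epsilon_0$ from Theorem 1.
> 2. Set $\eta=4\ln d/\epsilon_0$ and $\gamma=\max\{6(n\,m(D)+\eta)/\theta,\ 8T/\epsilon_0\}$.
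> 3. For $r=1,\dots,T$:
>    - (a) Draw B landmarks independently from $\mu_r(x)\propto\exp\big(\sum_{j<r}\ell_j(x)\big)$.
>    - (b) For each landmark x, draw k items successively without replacement, with weights $\exp(\epsilon_0q(x,i)/4)$.
>    - (c) Publish the landmarks and lists. Let $h_r$ be their rule.
>    - (d) Secretly set $\ell_r(x)=\mathbb E_{L\sim h_r(x)}\min\{1,\mathrm{err}(x,L)/\gamma\}$ for all x.
> 4. To serve x, choose r uniformly and return $h_r(x)$.

### 3.4 Analysis of Privacy

**Theorem 3 (Privacy of DP-LR).** *DP-LR is $(\epsilon,\delta)$-private, however many accounts are served.*

*Proof.* Fix everything published before a given draw. The earlier rules are then fixed, so each $\ell_j(x)$ has sensitivity at most $4/\gamma$. By Theorem 2, a landmark draw has privacy parameter at most $8T/\gamma\le\epsilon_0$. An item draw is also $(\epsilon_0,0)$-private. There are K draws, so Theorem 1 applies. Step 4 uses only published data. $\square$

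### 3.5 Analysis of Error

**Theorem 4 (Accuracy of DP-LR).** *DP-LR is $(\gamma,\theta)$-accurate, and*
$$\gamma=O\big(\theta^{-1}n\,m(D)+\theta^{-3}\ln^2(2Q)\,\Phi(kD)\big).$$
*Consequently, $\mathrm{OPT}=O(\tau^*\ln^2(2Q))$ for every similarity.*

*Proof.* At the j-th item draw, the best remaining score is at least the j-th largest score. By Theorem 2, a landmark's own list therefore has expected error at most $\eta$.

Condition on the rounds before r. For the analysis, draw a further profile $x\sim\mu_r$ and generate a list for it as in step 3(b). After x is inserted, the $B+1$ profile-list pairs are independent and identically distributed, and they are independent of the position of x. Averaging Lemma 1 over this position gives

$$\mathbb E\sum_x\mu_r(x)\ell_r(x)\le\frac{D}{B+1}+\frac{n\,m(D)+\eta}{\gamma}\le\frac\theta3 .$$

The first term accounts for the incomplete rows. The list generated for x is never returned, because $\Lambda$ has zero diagonal.

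Let $Z_r=\sum_x\exp(\sum_{j\le r}\ell_j(x))$, so that $Z_0=Q$. Since $e^y\le1+2y$ on $[0,1]$,
$$\ln Z_r-\ln Z_{r-1}\le2\sum_x\mu_r(x)\ell_r(x).$$
Hence

$$\mathbb E\max_x\frac1T\sum_{r}\ell_r(x)\le\frac{\mathbb E\ln Z_T}{T}\le\frac{\ln Q}{T}+\frac{2\theta}3\le\theta.\tag{4}$$

Given the published data, $\frac1T\sum_r\ell_r(x)$ bounds the probability that x receives error above $\gamma$. This proves accuracy.

The bound on $\gamma$ follows from $1/\epsilon_0\le3\Phi(K)/\ln d$ and $\Phi(K)=O(\theta^{-2}\ln(2Q))\,\Phi(kD)$.

Finally, let D be the least integer with $n\,m(D)\le\Phi(kD)$. If $D=1$, then $\tau^*=n$ and a fixed list suffices. Otherwise
$$\tau^*\ge\Phi(k(D-1))\ge\Phi(kD)/2\ge n\,m(D)/2,$$
and we run DP-LR with this D. $\square$

When the similarity factorizes, all profiles can be served accurately at once.

**Corollary 1 (Simultaneous Accuracy).** *Suppose that $\delta>0$ and $S(x,v)=\langle a_x,b_v\rangle$, where $\|b_v\|_2\le1$, $\|a_x\|_2\le\Gamma$ and $\Gamma\ge1$. Then a private recommender has error $\Gamma\tau^*\,\mathrm{polylog}(Q/\delta)$ at all profiles simultaneously, with probability at least 0.95.*

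*Proof.* Run DP-LR with half the budget, $\theta=1/40$, and D chosen as above. The case $D=1$ is trivial. By (4), with probability at least $39/40$ every profile has error below $\gamma$ on some published list.

For each of the TB lists L, release $\sum_ub_{v_u}\sum_{i\in L}M_{ui}/(kR)$ by the Gaussian mechanism [15]. The joint $\ell_2$ sensitivity is $2\sqrt{TB}$. With probability at least $39/40$, this estimates every $q(x,L)$ within
$$O\big(\Gamma\sqrt{TB\ln(2/\delta)\ln(QTB)}/\epsilon\big).$$
Give each profile its best estimated list. The claim follows because $D\le Q+1$ and $\sqrt D/\epsilon\le\Phi(kD)=O(\tau^*)$. $\square$

## 4. LOWER BOUND FOR EVERY PRIVATE RECOMMENDER

### 4.1 Realizing the Margin with Actual Users

An optimal population may have more types than there are users. Sampling it costs about $\sqrt n$, which can exceed the error we want to prove. We avoid this cost with the following result.

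**Theorem 5 ($\ell_1$ Sparsification) [17, 18].** *For any real matrix A with D columns, there are weights $\omega_v\ge0$ on its rows, only $O(D\ln(2D))$ of them nonzero, such that for all y,*
$$\|Ay\|_1\le\sum_v\omega_v|(Ay)_v|\le4\|Ay\|_1 .$$

**Lemma 2 (Realization).** *Let $W=(x_1,\dots,x_D)$, with $D\ge2$, and let $n_1\ge1$. There are at most $n_1$ users, with ratings in $\{0,R\}$ on D items, whose scores satisfy*
$$q(x_s,s)-q(x_s,t)\ge n_1m(W)/8-C\sqrt D\ln(2D)\qquad(s\ne t).$$

*Proof.* Fix an optimal population and a large constant $C_0$.

Suppose first that $n_1\le C_0D\ln(2D)$. Sample $n_1$ users. By Hoeffding's inequality and a union bound, with positive probability all $D^2$ scores are within $2\sqrt{n_1\ln(2D)}$ of their means. This suffices.

Now suppose that $n_1>C_0D\ln(2D)$. Let $\nu$ be the distribution of the type, and put
$$f_v=(S(x_s,v))_{s\le D},\qquad G_t=\mathbb E[(2c_t-1)f_v].$$
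Apply Theorem 5 to the rows $\nu_v(f_v,1)$, and set $\nu'_v=\omega_v\nu_v$. Then $\nu'$ has at most $n_1/2$ nonzero entries. The last column gives $\sum_v\nu'_v\le4$.

For every y we have
$$\langle G_t,y\rangle\le\sum_v\nu_v|\langle f_v,y\rangle|\le\sum_v\nu'_v|\langle f_v,y\rangle|.$$
By separation, $G_t=\sum_v\nu'_va_{vt}f_v$ for some $a_{vt}\in[-1,1]$.

Take $N_v=\lceil n_1\nu'_v/8\rceil$ users of type v, which is at most $n_1$ users in total. Give each the fractional rating
$$\frac12+\frac{n_1\nu'_va_{vt}}{16N_v}\in[0,1]$$
on item t, in units of R. The score vector of item t is then $n_1G_t/16$ plus a vector independent of t. All gaps are at least $n_1m(W)/8$.

It remains to round the ratings of each item. Move them to a vertex of the polytope of ratings that preserve its D scores. At most D ratings remain fractional. Round these independently and without bias. By Hoeffding's inequality, with positive probability none of the D scores moves by more than $\sqrt{D\ln(2D)}$. $\square$

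### 4.2 Selection in Separate Blocks

Assume $d\ge8^4$, and put $\beta=\lfloor\frac14\log_8d\rfloor$ and $b=40k8^\beta$. Consider a binary matrix with N rows and D blocks of b columns. An algorithm selects k columns in each block. Its *loss* in a block is the average of the k largest column sums minus the average of the selected column sums.

**Lemma 3 (Block Selection).** *Let $1\le N\le n$ and $\delta\le(100n)^{-2}$. Suppose the algorithm is $(\epsilon,\delta)$-private. Suppose also that, for every input and block, its loss exceeds $\tau$ with probability at most $1/20$. Then $\tau=\Omega(\min\{N,\Phi(kD)\})$.*

*Proof.* Put $K=kD$. We draw r random rows $Y_1,\dots,Y_r$, repeat each g times, and fill the other rows with zeros. Let $\bar Y_j$ be the mean of column j over the r rows. Let $\mathcal C$ be the set of K selected columns, and put
$$U=\mathbb E\,\frac1K\sum_{j\in\mathcal C}\bar Y_j .$$

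In both cases below, each column independently satisfies $\bar Y_j\ge a$ with probability at least $8^{-\beta}/2$, for a stated a. A block then has at least 20k such columns in expectation. By Chebyshev's inequality it has at least k with probability at least 0.9.

We will show that $U\le0.9a-0.1$. The expected loss, averaged over blocks, is then at least $rg/10$. Losses never exceed rg, so $\tau\ge rg/20$.

*Case 1: $K<10^4$.* Use uniform bits, with
$$g=\min\{N,\lfloor1/\epsilon\rfloor\},\qquad r=\min\{\lfloor N/g\rfloor,\beta\},\qquad a=1.$$
Complementing one random row preserves the input distribution. Let y be the expected fraction of selected columns in which that row has a one. Group privacy gives $y\le e(1-y)+eN\delta$, so $U\le0.74$. Moreover,
$$rg\ge\tfrac12\min\{N,\beta/\epsilon\}=\Omega(\min\{N,\Phi(K)\}).$$

*Case 2: $K\ge10^4$.* Put $\kappa=\min\{K/10^4,\frac14\ln(1/\delta)\}\ge1$, and choose
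$$g=\min\{N,\lfloor\kappa/\epsilon\rfloor\},\qquad r=\min\{\lfloor N/g\rfloor,\lfloor\beta\sqrt{K/\kappa}/100\rfloor\},\qquad a=3/4.$$
Draw independent $P_j\sim\mathrm{Beta}(\beta,\beta)$, and then independent bits $Y_{uj}$ with mean $P_j$.

The variable $P_j$ is distributed as the median of $2\beta-1$ uniform variables, so $\Pr[P_j\ge7/8]\ge8^{-\beta}$. On this event, Markov's inequality gives $\bar Y_j\ge3/4$ with probability at least 1/2.

Let $Z_u=\sum_{j\in\mathcal C}(Y_{uj}-P_j)$. The posterior mean of $P_j$ is $(\beta+r\bar Y_j)/(2\beta+r)$, and $\mathcal C$ is independent of P given Y. Therefore

$$U-\frac12=\Big(1+\frac r{2\beta}\Big)\frac1{rK}\sum_u\mathbb EZ_u.\tag{5}$$

The algorithm is $(\kappa,\delta')$-private in each random row, where $\delta'=g\delta^{3/4}$. Condition on P, and compare with a run in which row u is redrawn. The output of that run is independent of $Y_u$. Hoeffding's inequality and privacy thus give
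$$\Pr[Z_u>z]\le e^{\kappa-2z^2/K}+\delta'\qquad(z\ge0).$$

Since $Z_u\le K$, integrating and splitting at $z=\sqrt{K\kappa/2}$ gives $\mathbb EZ_u\le2\sqrt{K\kappa}+K\delta'$. By (5),
$$U-\tfrac12\le0.02+0.01+2N\delta^{3/4}<0.04.$$
Finally,
$$rg\ge\min\{N/2,\ \beta\sqrt{K\kappa}/(400\epsilon)\}=\Omega(\min\{N,\Phi(K)\}).\qquad\square$$

### 4.3 Analysis of Error

**Theorem 6 (Lower Bound).** *Suppose that some type $v_0$ satisfies $S(x,v_0)\ge\sigma>0$ for all x. If $\delta\le(100n)^{-2}$ and $d\ge(8(k+\tau^*))^4$, then $\mathrm{OPT}=\Omega(\sigma^2\tau^*)$.*

*Proof.* Let $A=A_0/\sigma$, where $A_0$ is a large constant. Suppose first that $\Phi(2k)\le\tau^*/A$. Let $D\ge2$ be the largest integer with $\Phi(kD)\le\tau^*/A$. Then
$$\Phi(kD)\ge\tau^*/(2A),\qquad n\,m(D)\ge\tau^*,\qquad kD\le(\tau^*)^2.$$
The middle inequality holds because D is smaller than any maximizer in the definition of $\tau^*$. Also, $n\ge\tau^*\ge A$.

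Choose a tuple attaining $m(D)$. Reserve D blocks of b items and call these items *active*. There are at most $d^{3/4}$ of them. The database contains three groups of users.

- **Steering users.** Apply Lemma 2 with $n_1=\lfloor\sigma n/4\rfloor$, and copy the ratings of item t to all of block t. Their ratings of inactive items may be fixed arbitrarily. Since $\sqrt D\ln(2D)\le\Phi(kD)$, they create gaps of at least $\sigma\tau^*/40-C\tau^*/A\ge\sigma\tau^*/80$.
- **Supporting users.** There are $\lceil n/2\rceil$ of these, of type $v_0$. They rate each active item R and rate no other candidate.
- **Private users.** There are $N=\lfloor\sigma\tau^*/80\rfloor$ of these, of type $v_0$. Their ratings of the active items are R times the input matrix of Lemma 3. They rate no other candidate.

Any remaining users rate no candidate.

At profile $x_s$, every item of block s scores at least as much as every item outside it. Against other blocks, the steering gap is at least N, and private contributions lie in $[0,N]$. Against inactive items, the supporting users add at least $2n_1$, and steering contributions lie in $[-n_1,n_1]$.

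Run a $(\tau,1/20)$-accurate private recommender. In $L(x_s)$, replace items outside block s by unused items of that block, following a fixed rule. This cannot increase the error.

Within the block, score differences equal $S(x_s,v_0)\ge\sigma$ times the differences of column sums. We have thus obtained an algorithm for Lemma 3 with loss threshold $\tau/\sigma$. Hence
$$\tau=\Omega(\sigma\min\{N,\Phi(kD)\})=\Omega(\sigma^2\tau^*).$$

If instead $\Phi(2k)>\tau^*/A$, use one block and n private users. The same reduction gives $\tau=\Omega(\sigma\min\{n,\Phi(k)\})=\Omega(\sigma^2\tau^*)$. $\square$

The assumption on $v_0$ cannot simply be dropped. If $V=X$ and $S(x,v)=\mathbf 1[x=v]$, then $m(D)\ge1/D$ for $D\le Q$. Yet changing a record affects only two profiles, so $\mathrm{OPT}=O(\Phi(k))$.

## 5. DISCUSSION ON SIMILARITY FUNCTIONS

In the examples, an account rates a fixed set J of w items that are not candidates, so $X=\{1,\dots,R\}^J$. These may be the items that an attacker knows the victim has rated.

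The *polynomial regime* means that $w,k,\epsilon$ are fixed and
$$R\ge n,\qquad(8(k+n+wR))^4\le d\le n^{O(1)},\qquad n^{-O(1)}\le\delta\le(100n)^{-2}.$$
The notation $\tilde\Theta$ hides powers of $\ln n$.

### 5.1 Zero-One Neighbourhoods

For a zero-one similarity, let $\pi(j)$ be the largest number of distinct patterns $(S(x,v_1),\dots,S(x,v_j))$, $x\in X$, that j types can produce.

**Theorem 7 (Zero-One Similarities).** *Suppose that S takes values in $\{0,1\}$ and that some type has similarity 1 with every profile. Put $\tau_\pi=\max_{j\ge1}\min\{n/j,\Phi(k\pi(j))\}$. Then*
$$\tau_\pi/4\le\tau^*\le(1+\ln Q)\,\tau_\pi .$$

*Proof.* Suppose j types distinguish $D\ge2$ profiles. Regard their patterns $f_1,\dots,f_D$ as vectors with the inner product averaged over the j coordinates.

Let half the population be uniform on these types, with $c_t=S(x_t,v)$. Let the other half have the constant type, with $c_t=1-\|f_t\|^2/2$. The gap for $(s,t)$ is $\|f_s-f_t\|^2/4\ge1/(4j)$. So $m(D)\ge1/(4j)$.

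Conversely, suppose $m(D)>0$ and $2\le D\le Q$. By (2), a type drawn from an optimal population distinguishes any given pair with probability at least $2m(D)$. By a union bound, some $j=\lceil\ln D/m(D)\rceil$ types distinguish all pairs. Thus $\pi(j)\ge D$ and $m(D)\le(1+\ln Q)/j$.

The terms with $D=1$ or $\pi(j)=1$ are immediate. $\square$

For example, let $V=X$, and let $S(x,v)=1$ exactly when $\|x-v\|_\infty\le\lfloor R/2\rfloor$. The type with all coordinates $\lceil R/2\rceil$ has similarity 1 with every profile.

Any j types cut each coordinate into at most $2j+1$ intervals. Conversely, lowering one coordinate of the central type gives any of $\lceil R/2\rceil-1$ thresholds in that coordinate. For fixed w, we get $\pi(j)=\Theta(\min\{j,R\}^w)$. In the polynomial regime, therefore,

$$\mathrm{OPT}=\tilde\Theta\big(n^{w/(w+2)}\big).$$

### 5.2 Pearson Similarity

We now take the similarity of DP-UR, equation (16) of [1]. Let $w,R\ge2$, $p=w-1$ and $d\ge wR$.

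As in [1], a record is centred by subtracting its sum divided by the number $d+w$ of all items. A centred profile $\bar x$ then has positive coordinates. If a user has rated exactly the subset E of J, then

$$S(x,v)=\langle\bar x_E/\|\bar x_E\|,\ \phi_v\rangle,$$

where $\phi_v$ is the user's centred rating vector on E, normalized to length one. We set $S=0$ when this is undefined. A type consists of the ratings on J and the row sum.

**Lemma 4 (Upper Bound on the Margin).** *For all D, $m(D)\le24w^5D^{-2/p}$.*

*Proof.* Divide the profiles into at most $w!\le w^p$ classes by the order of their coordinates. In one class, relabel so that $\bar x_1\ge\dots\ge\bar x_w$. Use the coordinates $\xi_l=\bar x_{l+1}/\bar x_l$, so that $\xi\in[0,1]^p$.

If $j_0=\min E$, then $\bar x_E$ is proportional to the vector y with $y_j=\prod_{j_0\le l<j}\xi_l$ for $j\in E$. On the whole cube, $\|y\|\ge1$. Along any unit direction, $\|y'\|\le w$ and $\|y''\|\le w^{3/2}$.

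On $\|y\|\ge1$, the map $y\mapsto y/\|y\|$ has first and second directional derivatives of norm at most 1 and 2. So $S(\cdot,v)$ extends to the cube with gradient norm at most w and Hessian norm at most $H=3w^2$. The same bounds hold for $F_t=\mathbb E[c_tS(\cdot,v)]$, for any population.

Take a tuple and a population attaining $m(D)$. Write $\xi^s$ for the coordinates of $x_s$ in its class, and set
$$z^s=2\xi^s+\nabla F_s(\xi^s)/H\in[-1,3]^p.$$
For two profiles in the same class, let $\Delta=\xi^s-\xi^t$. Taylor's inequality gives

$$
\begin{aligned}
2m(D)&\le F_s(\xi^s)-F_s(\xi^t)+F_t(\xi^t)-F_t(\xi^s)\\
&\le\langle\nabla F_s(\xi^s)-\nabla F_t(\xi^t),\Delta\rangle+H\|\Delta\|^2\\
&=H\big(\langle z^s-z^t,\Delta\rangle-\|\Delta\|^2\big)\le H\|z^s-z^t\|^2/4 .
\end{aligned}
$$

If $D^{1/p}\le w$, the lemma follows from $m(D)\le1$. Otherwise let a be the largest integer below $D^{1/p}/w$, so that $a\ge D^{1/p}/(2w)$. Divide $[-1,3]^p$ into $a^p$ equal cubes. Since $D>(wa)^p$, two profiles share both a class and a cube. Hence $m(D)\le6w^3/a^2$. $\square$

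**Lemma 5 (Separated Profiles).** *For $1\le D\le R^w$, there are $\lceil D/(4w)\rceil$ profiles whose unit vectors $\hat x=\bar x/\|\bar x\|$ are pairwise at distance at least $D^{-1/p}/(144w^{3/2})$.*

*Proof.* The sum of $\ell^{-2}$ over primes $\ell$ is below 1/2. So at least $R^w/(2w)$ profiles have greatest common divisor 1 and a maximal first coordinate. Write them as $(y,a)$, where $a\in\{1,\dots,y\}^p$.

Put $\rho=\frac13(4wR)^{-1/p}$. Discard $(y,a)$ if, for some integer $1\le y'<y$, every $y'a_j/y$ is within $\rho$ of an integer.

To count discards, fix $y,y'$ and let $y_0=y/\gcd(y,y')\ge2$. If $\rho y_0<1$, the condition forces $y_0$ to divide y and every $a_j$, which is impossible. Otherwise it holds for at most a $3\rho$ fraction of the values of each $a_j$. Thus at most $R^2(3\rho R)^p=R^w/(4w)$ profiles are discarded.

At least $R^w/(4w)$ profiles remain. Their points $a/y$ are pairwise at $\ell_\infty$ distance at least $\rho/R$, by the discard rule or because they share a denominator.

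Let $\rho'=\frac19(4wD)^{-1/p}$. If $\rho'\le\rho/R$, the points are already $\rho'$-separated. Otherwise a ball of radius $\rho'$ contains at most $(3\rho'R/\rho)^p=R^w/D$ of them. In either case, a maximal $\rho'$-separated subset has at least $D/(4w)$ points.

Finally, centring is a symmetric linear map with eigenvalues in $[1/2,1]$. Write $\zeta=(1,a/y)$. For two chosen profiles and some scalar t,
$$\|\hat x-\hat x'\|\ge\frac{\|\zeta-t\zeta'\|_\infty}{2\sqrt w}\ge\frac{\|\zeta-\zeta'\|_\infty}{4\sqrt w}\ge\frac{\rho'}{4\sqrt w}.$$
The middle step uses $|1-t|\le\|\zeta-t\zeta'\|_\infty$. Since $\rho'\ge D^{-1/p}/(36w)$, the lemma follows. $\square$

**Theorem 8 (Pearson Similarity).** *Let $w,R\ge2$, $\delta\le(100n)^{-2}$ and $d\ge(8(k+n+wR))^4$. Put*
$$\tau_P=\max_{1\le D\le R^w}\min\{nD^{-2/(w-1)},\Phi(kD)\}.$$
*Then*
$$\Omega(w^{-4}\tau_P)\le\mathrm{OPT}\le O(w^7\ln^2(2R)\,\tau_P).$$

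*Proof.* The upper bound follows from Theorem 4 and Lemma 4.

For the lower bound, we apply Theorem 6 to $w+1$ types.

- Type $v_0$ rates a single item of J, with rating R. Its mean is below R, so its similarity is 1 whatever its candidate ratings are.
- For $j\in J$, type $v_j$ rates item j with 2, rates the other items of J with 1, and has mean 1. Its similarity is $\hat x_j$.

Take the profiles of Lemma 5 and the uniform population on the types $v_j$, with $c_t=(\hat x_t)_j\in[0,1]$. The gap for $(s,t)$ is $\|\hat x_s-\hat x_t\|^2/(2w)$. Hence
$$m(\lceil D/(4w)\rceil)=\Omega(w^{-4}D^{-2/p}),$$
and these types have $\tau^*=\Omega(w^{-4}\tau_P)$.

We must check that the steering users of type $v_j$ can have mean 1. This requires their candidate ratings to sum to $d-1$. Their active ratings sum to at most $Rd^{3/4}\le d-1$. The proof of Theorem 6 leaves their inactive ratings free, and there are at least $d/2$ of these. So the sum can be completed exactly. $\square$

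In the polynomial regime, Theorem 8 gives

$$\mathrm{OPT}=\tilde\Theta\big(n^{(w-1)/(w+3)}\big).$$

With $\delta=0$ and the other assumptions unchanged, the exponent is $(w-1)/(w+1)$.

For $\delta>0$, Corollary 1 applies with $\Gamma=2^{w/2}$, using one block of coordinates for each set E. So the first rate is also attainable at all profiles simultaneously.

Long profiles defeat every algorithm, even on a coarse scale. Under the hypotheses of Theorem 8, take any $R\ge2$ and $w=\lceil2\log_2n\rceil+1$. The choice $D=n^2$ gives $\tau_P\ge n/4$, and so $\mathrm{OPT}=\Omega(n/\ln^4n)$.

## 6. CONCLUSION

We studied private user-based recommendation when the number of accounts is unlimited. Under the assumptions of Theorem 6, with constant $\sigma$, the margin of the similarity determines the optimal error within a factor $O(\ln^2(2Q))$. Similarities with the same sensitivity can require different powers of n.

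The results are worst-case bounds, and we report no experiments. We have not characterized similarities that lack a type such as $v_0$, or the case of small catalogues. We also do not know whether the factor $\Gamma$ in Corollary 1 can be removed.
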